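# Zero Residual and the Wrong Limit: The Critical Gradient Growth for DGM and PINN Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sirignano, Spiliopoulos and Cohen proved that wide neural networks, trained by gradient descent on the PDE residual, converge to the solution of a semilinear elliptic equation with bounded nonlinearity. We determine how much growth in the gradient this theorem can tolerate. In dimension $n\ge5$, convergence persists, and holds in $H^2$, under growth $|\nabla u|^q$ with $q<n/(n-2)$. For every $q\in(n/(n-2),2]$, and for every activation function and initialization law admitted by their theorem, we construct a smooth equation with a unique classical solution on which the residual tends to zero while the network converges to a different function. The failure occurs at finite width, uniformly in training time. For isotropic networks we also prove that the infinite-width limit fails in this way on viscous Hamilton–Jacobi equations with quadratic Hamiltonian.

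## 1 Introduction

The Deep Galerkin Method (DGM, [16]) and Physics-Informed Neural Networks (PINNs, [14]) turn a PDE into an optimization problem. A neural network is inserted into the equation, and gradient descent is run on the mean square of the residual. This problem is not convex, so its success needs a proof. Jiang, Sirignano and Cohen [9] gave one for linear elliptic equations. Sirignano, Spiliopoulos and Cohen [17] recently treated semilinear equations whose nonlinearity is bounded together with two derivatives. Boundedness excludes the viscous Hamilton–Jacobi equations of stochastic control, which are a main application of these methods in high dimension. We ask how far it can be relaxed.

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, with $n\ge5$ throughout. The equation is
$$
-\Delta u+u+f(x,u,\nabla u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}
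$$
where $f$ is nondecreasing in $u$ and grows at most like $|\nabla u|^q$, with $1<q\le2$. This is the range of natural growth, in which (1) is classically well posed. The network is
$$
Q^N(x;\theta)=\eta(x)N^{-\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+b^i), \tag{2}
$$
where $\eta$ vanishes on $\partial\Omega$. The residual and the objective function are
$$
R(Q)=-\Delta Q+Q+f(x,Q,\nabla Q)-g,\qquad J(Q)=\tfrac12\|R(Q)\|_2^2 .
$$
Integrals over $\Omega$ and the norms $\|\cdot\|_\ell$ refer to the uniform probability measure. We show that the behavior of training changes at
$$
q_n=\frac n{n-2}<2 .
$$
Below $q_n$, training always finds the solution. Above $q_n$, it can drive $J$ to zero and converge to another function, so that the training loss gives no sign of the failure.

The exponent is familiar in PDE theory. It is the value of $q$ for which $L^2$ data are critical under scaling [2, 7], and unbounded $H^2$ solutions are known to appear above it. Wang, Li, He and Wang [18] brought this kind of instability into the study of PINNs. For a parabolic Hamilton–Jacobi–Bellman equation, they constructed smooth functions far from the solution whose residual is small in $L^p$, $p\le n/4$. Those functions are built by hand, and the evidence about training is numerical. Wrong solutions of first-order equations are studied in [4, 10], and failure caused by discontinuous coefficients in [12]. On the positive side, [19] proves convergence to critical points for nonlinear equations, and [15] treats second-order optimizers for linear ones. We know of no earlier proof that training selects a wrong zero of the residual for a smooth, well-posed, uniformly elliptic equation.

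The existence of a wrong zero is not enough for such a proof. Every network is a $C^2$ function, so it can only imitate a singular solution, at a positive cost. In our examples the singular solutions form a continuum leading to the true solution, and nothing obviously prevents training from drifting along it for an infinite time. Nor is there any quantitative information about the tangent kernel when the activation and the initialization are arbitrary. Finally, at fixed $N$ the kernel approximation is lost as $t\to\infty$.

We arrange that training starts near a singular solution, and we confine it there with a sequence of barriers. The $k$-th barrier is a small, rapidly oscillating term in $f$ which vanishes on that solution. As long as the network cannot resolve the oscillation, this term acts in $J$ as a quadratic penalty. We prove a decay estimate for $J$ that does not depend on the frequencies. These can then be chosen, in the manner of a gliding hump argument, so that $J$ drops below the next barrier before the current one is resolved. The oscillation is radial, and a bounded number of ridge functions cannot follow it for any choice of weights. The barriers therefore confine finite networks for all time.

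Section 2 lists the assumptions and describes the results. Section 3 collects the facts about training that we use, and Section 4 proves convergence for $q<q_n$. Section 5 constructs the equations for $q>q_n$. We show that the limit network fails on them in Section 6, and that finite networks fail in Section 7.

## 2 Assumptions and Main Results

### 2.1 Main Assumptions

The conditions on the network and on the clipping of gradients are those of [17].

**Assumption 1.**

- The activation $\sigma\in C^3_b(\mathbb R)$ is not constant.
- The function $\eta\in C^3(\bar\Omega)$ is positive in $\Omega$ and vanishes on $\partial\Omega$ with nonzero normal derivative.
- The triples $\theta_i=(c^i,w^i,b^i)$ are initially i.i.d. with law $\mu_0$. Under $\mu_0$, the variables $c,w,b$ are independent, $c$ is bounded with mean zero, $(w,b)$ has full support, and $w$ has all moments.
- We have $\frac12<\beta<1$ and $0<\gamma<1-\beta$. The clipping function $\phi^N$ is nondecreasing, 1-Lipschitz, bounded by $2N^\gamma$, and equal to the identity on $[-N^\gamma,N^\gamma]$.

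On a ball, we call the network *isotropic* if $\eta$ is radial and the law of $w$ is rotation invariant. An example is $\sigma=\tanh$ with $\eta=1-|x|^2$ and standard Gaussian $(w,b)$.

**Assumption 2** (growth $q\in(1,2]$). The function $f(x,v,p)$ and its first two derivatives in $(v,p)$ are continuous, and for some constant $\Lambda$,
$$
|g|+|f(x,0,0)|\le\Lambda,\quad 0\le f_v\le\Lambda,\quad |f_p|\le\Lambda(1+|p|^{q-1}),\quad |D^2_{(v,p)}f|\le\Lambda .
$$

Write $H^2_{(0)}=H^2\cap H^1_0$ and $2^*=2n/(n-2)$. A solution of (1) is *regular* if it belongs to $W^{2,\ell}$ for every finite $\ell$. Under Assumption 2 there is at most one regular solution, by Lemma 4.1.

### 2.2 Summary of Main Results

Let $Q^N(t)$ be the network trained by clipped gradient descent, and let $Q(t)$ be its infinite-width limit. We say that *training converges to $v$* if
$$
\lim_{t\to\infty}J(Q(t))=0,\qquad \lim_{t\to\infty}\|Q(t)-v\|_{H^2}=0, \tag{3}
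$$
and if, almost surely,
$$
\lim_{N\to\infty}\ \sup_{t\ge0}\Big(\|Q^N(t)-Q(t)\|_{H^2}+|J(Q^N(t))-J(Q(t))|\Big)=0. \tag{4}
$$
Then $Q^N(t)\to v$ however $N$ and $t$ tend to infinity.

Theorem 4.4 shows that for $q<q_n$ training converges to the regular solution.

Theorem 7.2, the main result, shows that this exponent cannot be raised for any network. Given $q\in(q_n,2]$ and a network satisfying Assumption 1 on the unit ball, there are $C^\infty$ data $f,g$ with growth $q$ and a $C^\infty$ solution $u$, such that training converges to
$$
u^*=u+|x|^{1-s}-1\qquad\text{for some }s>1 .
$$
This limit is wrong at every point of $\Omega$. By Lemma 4.3(b), a wrong limit with vanishing residual is impossible for $q\le q_n$. It is therefore possible exactly when $q>q_n$. We do not decide whether the residual must vanish at $q=q_n$.

Theorem 6.3 concerns the standard equation of stochastic control,
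$$
-\Delta u+u+\mathbf b(x)\cdot\nabla u+|\nabla u|^2=g .
$$
For every isotropic network there are continuous $\mathbf b$ and $g$ for which (3) holds with an unbounded function $v$. The data can be taken $C^\infty$ if $|p|^2$ is perturbed by an arbitrarily small term.

In these examples $f$ depends on $x$, and the equation depends on the choices in Assumption 1. It does not depend on $N$ or on the sampled parameters. Since $u^*$ is an $H^2$ limit with vanishing residual, it solves (1) almost everywhere. The uniqueness in $H^1_0$ assumed in [17] therefore fails, although the regular solution is unique. This alone does not explain the result: uniqueness in $H^1_0$ can already fail for $1+2/n<q<q_n$, where training always selects the regular solution (see the remark in Section 5).

## 3 Gradient Descent and Its Infinite-Width Limit

Let $E=\{v\in C^2(\bar\Omega):v|_{\partial\Omega}=0\}$. The derivative of $J$ is
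$$
J'(Q)\varphi=\langle R(Q),D_Q\varphi\rangle,\qquad D_Q\varphi=-\Delta\varphi+(1+f_v)\varphi+f_p\cdot\nabla\varphi,
$$
with $f_v$ and $f_p$ evaluated at $(x,Q,\nabla Q)$. On bounded subsets of $E$, the map $J':E\to E^*$ is bounded and Lipschitz, with constants that depend on $f,g$ only through $\Lambda$.

For one triple $\theta=(c,w,b)$, put $\psi_\theta(x)=\nabla_\theta[\eta(x)c\sigma(w\cdot x+b)]$. The map $\theta\mapsto\psi_\theta\in E^{n+2}$ is continuous, and $\|\psi_\theta\|_{C^2}\le C(1+|w|)^2$ for bounded $c$. After a linear change of time, the algorithm of [17] is
$$
\dot\theta_i=-N^{\beta-1}\phi^N\big(J'(Q^N)\psi_{\theta_i}\big), \tag{5}
$$
where $\phi^N$ acts on each component. Our statements hold for any solution of (5). Since $y\phi^N(y)\ge0$, the function $J(Q^N(t))$ is nonincreasing.

Let $\mathcal H=L^2(\mu_0;\mathbb R^{n+2})$, and define the bounded operator $M:\mathcal H\to E$ by $M\xi=\int\psi_\theta\cdot\xi(\theta)\,d\mu_0$. The limit equation of [17] is
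$$
\dot Q=-MM^*J'(Q),\qquad Q(0)=0. \tag{6}
$$
Its unique local solution is $Q=M\xi$, where $\dot\xi=-M^*J'(Q)$ and $\xi(0)=0$. Since $\frac d{dt}J(Q)=-\|\dot\xi\|_{\mathcal H}^2$, we have
$$
\int_0^t\|M^*J'(Q)\|_{\mathcal H}^2\,d\tau\le J(0),\qquad \|\xi(t)\|_{\mathcal H}^2\le tJ(0). \tag{7}
$$
In particular the solution is global. Differentiating $\frac12\|\xi-\hat\xi\|_{\mathcal H}^2$, as in the proof of [17, Theorem 5.12], gives
$$
\int_0^tJ'(Q)(Q-M\hat\xi)\,d\tau\le\tfrac12\|\hat\xi\|^2_{\mathcal H}\qquad\text{for every }\hat\xi\in\mathcal H. \tag{8}
$$

**Lemma 3.1.** *The operator $M$ is compact into $H^2$. The closure of its range in $E$ contains $E\cap C^\infty(\bar\Omega)$.*

*Proof.* Since $\int\|\psi_\theta\|_{H^2}^2d\mu_0<\infty$, the operator is Hilbert–Schmidt into $H^2$. Let the first component of $\xi$ be the normalized indicator of a shrinking neighborhood of $(w,b)$, and let the others vanish. Then $M\xi\to\eta\,\sigma(w\cdot x+b)$ in $E$. By [8, Theorem 3], the functions $\sigma(w\cdot x+b)$ span a dense subspace of $C^2(\bar\Omega)$ whenever $\sigma\in C^2$ is bounded and not constant. Finally, $v/\eta\in C^2(\bar\Omega)$ for every $v\in E\cap C^\infty(\bar\Omega)$. ∎

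We need the finite-time limit theorem of [17] in a form that is uniform over the equation.

**Lemma 3.2.** *For each $T$ and $\Lambda$ there are random variables $\Delta_N(T)\in[0,\infty]$, tending to zero almost surely, such that*
$$
\sup_{t\le T}\Big(\|Q^N(t)-Q(t)\|_{H^2}+|J(Q^N(t))-J(Q(t))|\Big)\le\Delta_N(T)
$$
*for all $f,g$ that satisfy Assumption 2 with the constant $\Lambda$.*

*Proof.* By (5), $|\theta_i(t)-\theta_i(0)|\le\delta_N:=CTN^{\beta+\gamma-1}\to0$, and
$$
\dot Q^N=-\frac1N\sum_i\psi_{\theta_i}\cdot\phi^N\big(J'(Q^N)\psi_{\theta_i}\big).
$$
By (7), $\|Q(t)\|_{C^2}\le L$ on $[0,T]$, where $L=L(T,\Lambda)$. Put $K_\theta=\psi_\theta\otimes\psi_\theta:E^*\to E$, whose mean is $MM^*$. Note that $|\phi^N(y)-y|\le N^{-\gamma}y^2$. Hence, as long as $\|Q^N\|_{C^2}\le L+1$, the $C^2$ norm of $\dot Q^N+MM^*J'(Q^N)$ is at most $C(T,\Lambda)$ times
$$
\frac{N^{-\gamma}}N\sum_i(1+|w^i(0)|)^6+\frac1N\sum_i\sup_{|\theta-\theta_i(0)|\le\delta_N}\|K_\theta-K_{\theta_i(0)}\|+\Big\|\frac1N\sum_iK_{\theta_i(0)}-MM^*\Big\| .
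$$
These terms do not involve $f$ or $g$, and each tends to zero almost surely by the strong law of large numbers. For the second, replace $\delta_N$ by a fixed $\delta$ and then let $\delta\to0$ by dominated convergence. For the third, use the strong law in a separable Banach space.

Also $\|Q^N(0)\|_{C^2}\to0$ almost surely, by [17, Lemma 6.1]. Gronwall's inequality bounds $\|Q^N-Q\|_{C^2}$, up to the exit time, by a quantity that is independent of $f,g$ and tends to zero. Once this quantity is below 1, no exit occurs before $T$. ∎

## 4 Global Convergence Below the Critical Exponent

The first lemma is classical. Its proof is that of the weak maximum principle in [6, Theorem 8.1].

**Lemma 4.1.** *If $\mathbf b\in L^n$ and $0\le d\in L^\infty$, then $-\Delta+\mathbf b\cdot\nabla+d:H^2_{(0)}\to L^2$ is an isomorphism.*

*Proof.* The lower-order terms are compact, as one sees by approximating $\mathbf b$ in $L^n$ by bounded fields. So it suffices to prove injectivity. Let $v$ be in the kernel, and suppose $\operatorname{ess\,sup}v>0$. For $0\le k<\operatorname{ess\,sup}v$, test with $v_k=(v-k)_+$ to get
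$$
\|\nabla v_k\|_2^2\le C\|\mathbf b\|_{L^n(A_k)}\|\nabla v_k\|_2^2,\qquad A_k=\{v>k,\ \nabla v\ne0\}.
$$
Since $|A_k|\to0$ as $k\uparrow\operatorname{ess\,sup}v$, this is impossible. The same argument applies to $-v$. ∎

Applied to the difference of two solutions, the lemma gives uniqueness of regular solutions for every $q\le2$. If $q\le q_n$, then $n(q-1)\le2^*$, so $f_p(x,Q,\nabla Q)\in L^n$ for all $Q\in H^2_{(0)}$. In that case every $D_Q$ is an isomorphism, and (1) has at most one solution in $H^2_{(0)}$.

The next estimate follows the truncation method of Grenon, Murat and Porretta [7]. For $q\le q_n$ put $\alpha=2(q-1)/(2-q)$. Then $\alpha n/2\le2n/(n-4)$, with equality only for $q=q_n$. Take exponents with
$$
\max\{2^*,\alpha n/2\}\le\ell\le\frac{2n}{n-4},\qquad \frac1{\ell_0}=\frac2n+\frac1\ell. \tag{9}
$$

**Lemma 4.2.** *Let $q\le q_n$. There are $C_0,C,z_0>0$ with the following property. For $Q\in E$ and $k>0$, put*
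$$
y(k)=\|(|Q|-k)_+\|_\ell,\qquad z(k)=\|(|R(Q)|+C_0-k)_+\|_{\ell_0}.
$$
*If $z(k)\le z_0$, then $y(k)\le Cz(k)$.*

*Proof.* Since $f_v\ge0$, we have $\operatorname{sgn}(Q)(f-g)\ge-C_0(1+|\nabla Q|^q)$. Put $W=(|Q|-k)_+$ and $\tau=\ell/2^*\ge1$. Testing with $\operatorname{sgn}(Q)W^{2\tau-1}$ gives
$$
\int W^{2\tau-2}|\nabla W|^2\le C_0\int W^{2\tau-1}|\nabla W|^q+z(k)\,y(k)^{2\tau-1}.
$$
By Young's inequality, the first term on the right is at most half of the left side plus $C\int W^{2\tau+\alpha}$. By Hölder's inequality and $\ell\ge\alpha n/2$, the last integral is at most $Cy(k)^{2\tau+\alpha}$. Sobolev's inequality for $W^\tau$ now yields
$$
y(k)\le C_1y(k)^{1+\alpha}+C_1z(k).
$$
Choose $y_0$ with $C_1y_0^\alpha=\frac12$, and $z_0<y_0/(2C_1)$. If $z(k)\le z_0$, then $y(k')\ne y_0$ for all $k'\ge k$, because $z$ is nonincreasing. The function $y$ is continuous and eventually zero. Hence $y(k)<y_0$, and so $y(k)\le2C_1z(k)$. ∎

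**Lemma 4.3.**

*(a) If $q<q_n$, every sublevel set of $J$ in $E$ is bounded in $H^2$.*

*(b) If $q\le q_n$, $Q_j\in E$ and $J(Q_j)\to0$, then $Q_j$ converges in $H^2$ to the only solution of (1) in $H^2_{(0)}$.*

*Proof.* Elliptic regularity gives
$$
\|Q\|_{H^2}\le C\big(1+\|R(Q)\|_2+\|Q\|_2+\|\nabla Q\|_{2q}^q\big). \tag{10}
$$
The Gagliardo–Nirenberg inequality [13] states that
$$
\|\nabla v\|_{2q}\le C\|v\|_{H^2}^\vartheta\|v\|_\ell^{1-\vartheta}
\quad\text{if }\ \tfrac12\le\vartheta\le1\ \text{ and }\ \tfrac1{2q}-\tfrac1n\ge\vartheta\big(\tfrac12-\tfrac2n\big)+\tfrac{1-\vartheta}\ell. \tag{11}
$$
For $\vartheta=1/q$, the last condition reads $\ell\ge\alpha n/2$.

(a) Take both inequalities in (9) strict. Then $\ell_0<2$, and
$$
z(k)^{\ell_0}\le k^{\ell_0-2}\,\||R(Q)|+C_0\|_2^2 .
$$
With a large fixed $k$, Lemma 4.2 bounds $\|Q\|_\ell$ on the sublevel set. Moreover (11) holds for some $\vartheta<1/q$, so the last term of (10) can be absorbed.

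(b) Growth $q$ implies growth $q_n$, so we may assume $q=q_n$. Then $\ell=2n/(n-4)$ and $\ell_0=2$. Lemma 4.2 with $k=C_0$ gives $\|(|Q_j|-C_0)_+\|_\ell\to0$. Testing with $Q_j$ and using $2/(2-q)<\ell$ bounds $Q_j$ in $H^1$. A subsequence therefore converges almost everywhere, and hence in $L^\ell$. By (11),
$$
\|\nabla(Q_j-Q_i)\|_{2q}^q\le C\|Q_j-Q_i\|_{H^2}\|Q_j-Q_i\|_\ell^{q-1}.
$$
Fixing a large $i$ and using (10), we see that the subsequence is bounded in $H^2$. The same inequality then shows that it is Cauchy in $W^{1,2q}$. Thus $f(x,Q_j,\nabla Q_j)$ converges in $L^2$, and $Q_j$ converges in $H^2$ to a solution. Uniqueness gives convergence of the whole sequence. ∎

With these bounds, the strategy of [17] applies.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold with $q<q_n$. Then (1) has a regular solution $u$, and training converges to $u$.*

*Proof.* By Lemma 4.3(a), $Q(t)$ is bounded in $H^2$. By (7), there are times $t_j$ with $M^*J'(Q(t_j))\to0$. Take any such times, and pass to a subsequence with $Q(t_j)\rightharpoonup u$ in $H^2$.

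Both $2q$ and $n(q-1)$ are below $2^*$. Rellich's theorem therefore gives $R(Q(t_j))\rightharpoonup R(u)$ and $D_{Q(t_j)}\varphi\to D_u\varphi$ in $L^2$, for every $\varphi\in H^2_{(0)}$. Hence $\langle R(u),D_uM\xi\rangle=0$ for all $\xi$. Lemmas 3.1 and 4.1 imply $R(u)=0$.

This solution is regular. Indeed, if $\nabla u\in L^\ell$ with $\ell\ge2^*$, then $\Delta u\in L^{\ell/q}$. This lowers $1/\ell$ by at least $1/n-(q-1)/2^*>0$, and we can iterate.

Since $u$ is unique, the compactness argument above shows that for each $\delta>0$ there is $C_\delta$ with
$$
\|Q(t)-u\|_{W^{1,2q}}\le\delta+C_\delta\|M^*J'(Q(t))\|^2_{\mathcal H}\qquad\text{for all }t.
$$
By (7), the time average of the left side tends to zero. Hölder's inequality gives $\|D_Q(Q-u)-R(Q)\|_2\le C\|Q-u\|_{W^{1,2q}}$ along the trajectory. Therefore
$$
J'(Q)(Q-M\hat\xi)\ge2J(Q)-C\|Q-u\|_{W^{1,2q}}-C\|u-M\hat\xi\|_{H^2}.
$$
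Average in time, and use (8) and the monotonicity of $J$. We obtain $\lim_tJ(Q(t))\le C\|u-M\hat\xi\|_{H^2}$ for every $\hat\xi$, so the limit is zero. Lemma 4.3(b) now gives (3).

For (4), take $T$ with $J(Q(T))$ small. Lemma 3.2 covers $[0,T]$. For large $N$, both objective functions remain small after time $T$ by monotonicity. Both networks then remain close to $u$ by Lemma 4.3(b). ∎

## 5 Equations with a Singular Zero of the Residual

From now on $\Omega$ is the unit ball, $r=|x|$, $\hat x=x/r$, and $\|\cdot\|$ is the $H^2$ norm. We use Hardy's inequality in the form $\|h/r\|_2+\|\nabla h/r\|_2\le C\|h\|$. Put
$$
m_j=\frac n2+\frac{2j(j+n-2)}{n-4},\qquad j=0,1,2,\dots
$$
In each of two cases we define a Hamiltonian $H_0(x,p)$, a function $V(r)$, and an unbounded radial function $U$ satisfying
$$
-\Delta U+U+H_0(x,\nabla U)=0\ \text{ for }0<r\le1,\qquad U(1)=0. \tag{12}
$$

**Case I (any $q\in(q_n,2]$).** Let $s_1=1/(q-1)$. The condition on $q$ says that $1\le s_1<(n-2)/2$. Choose $s_1<s_2<s<(n-2)/2$ so that $m=n-1-s$ is not one of the $m_j$. Put
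$$
U=r^{1-s}-1,\qquad V=\frac mr-\frac U{U'},\qquad X=H^2_{(0)}.
$$
Then $U\in X$ and $-\Delta U+U+V\partial_rU=0$. Singular solutions of this type go back to Gilbarg and Serrin [5]. We make the equation smooth by switching the drift off where the gradient is small.

Choose $r_0\le\frac12$ such that $|U'|\ge2r^{-s_2}$ on $(0,r_0]$. Take smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0=1$ on $[0,r_0/2]$ and $\chi_0=0$ on $[r_0,\infty)$. Let $\chi_1=1$ on $(-\infty,s_1]$ and $\chi_1=0$ on $[s_2,\infty)$. With $\lambda(r)=1/\log(1/r)$, define
$$
H_0=V\,\hat x\cdot p+G,\qquad G(x,p)=-\chi_0(r)\,\chi_1\big(\lambda(r)\log|p|\big)\,V\,\hat x\cdot p .
$$
Since $G(x,\nabla U)=0$, equation (12) holds. Differentiation gives
$$
|G_p|\le C/r,\qquad |G_{xp}|\le C/r^2,\qquad |p|\,|G_{pp}|\le C\lambda/r. \tag{13}
$$
The function $H_0$ vanishes when $r\le r_0/2$ and $|p|\le r^{-s_1}$, so it extends smoothly to $x=0$. Elsewhere $1/r\le C(1+|p|^{q-1})$. Also $G_{pp}=0$ unless $|p|\ge r^{-s_1}\ge1/r$. Hence $H_0$ has growth $q$ in the sense of Assumption 2.

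*Remark.* For $1+2/n<q<q_n$, the same formulas with $s_1<s_2<s<n/2$ give an equation with two weak solutions in $H^1_0$, namely $0$ and $U$. Theorem 4.4 nevertheless applies to it, and to its translates as in (14) below.

**Case II (quadratic).** Let $H_0=|p|^2$ and $d=n-2$. Solve (12) inward from $U(1)=0$, $U'(1)=d$. In the variable $\tau=\log(1/r)$, the function $y=rU'$ satisfies
$$
\dot y=-y(y-d)+e^{-2\tau}\int_0^\tau y,\qquad y(0)=d .
$$
While $0<y\le d+1$, the last term lies in $[0,(d+1)\tau e^{-2\tau}]$. Hence $y$ stays in $[d,d+1]$, and then $y-d=O(e^{-\tau})$. Thus $U'=d/r+O(1)$ and $U''=O(r^{-2})$. Put
$$
V=2U',\qquad m=2d,\qquad r_0=\tfrac12,\qquad X=H^2_{(0)}\cap W^{1,4}.
$$
Since $n\ge5$, we have $U\in X$ and $m\ne m_0$. *In Case II, the functions denoted by $h$ and $Q$ are always radial.*

In both cases $V=m/r+O(1)$, $|U'|\ge2$ on $(0,r_0]$, and $|U'|\to\infty$ as $r\to0$. Cutting $U$ off near the origin shows that it is a limit in $X$ of smooth radial functions in $E$.

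**The barriers.** Fix $\delta_0\in(0,1]$. For $k\ge1$, choose a smooth function $a_k\not\equiv0$ with compact support in $(2^{-k-1}r_0,2^{-k}r_0)$, such that $0\le a_k\le\delta_0$ and $a_k|U'|\le1/k$. Choose $\zeta\in C_c^\infty((-2,2))$ with $\zeta(y)=y$ for $|y|\le1$. For frequencies $\omega_k$ to be selected later, put
$$
B(r)=\sum_{k\ge1}a_k(r)\cos(\omega_kr),\qquad H(x,p)=H_0(x,p)+B(r)\,\zeta\big(\hat x\cdot p-U'(r)\big).
$$
For bounded $p$ only finitely many terms contribute, so $H\in C^\infty(\bar\Omega\times\mathbb R^n)$. Also $H(x,0)=0$. Finally, for a smooth radial $u\in E$, also to be selected later, put
$$
f(x,p)=H(x,p-\nabla u(x)),\qquad g=-\Delta u+u,\qquad u^*=u+U. \tag{14}
$$
These data satisfy Assumption 2 with a constant $\Lambda$ that does not depend on the frequencies. The regular solution is $u$, and $R(u^*)=0$. The linearization at $u^*$ is
$$
L_Bh=-\Delta h+h+(V+B)\partial_rh .
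$$

The next lemma says that the value of $\partial_rh$ on one annulus controls the kernel of $L_B$.

**Lemma 5.1.** *There are constants $1\le C_1\le C_2\le\dots$ such that*
$$
\|h\|\le C_k\big(\|L_Bh\|_2+\|a_k\partial_rh\|_2\big)
$$
*for all $h\in H^2_{(0)}$ and all measurable $B(r)$ with $|B|\le1$.*

*Proof.* We use the Mellin transform, as in Kondrat'ev's theory [11]. If $Y_j$ is a spherical harmonic of degree $j$, then
$$
\Big(-\Delta+\frac mr\partial_r\Big)(r^zY_j)=P_j^m(z)\,r^{z-2}Y_j,\qquad P^m_j(z)=j(j+n-2)-z(z+n-2-m).
$$
The roots of $P_j^m$ are real, and $P^m_j(2-n/2)=0$ only if $m=m_j$. So $P_j^m$ has no zero on the line $\operatorname{Re}z=2-n/2$. In Case II this is claimed, and needed, only for $j=0$. On that line $P_j^0/P_j^m\to1$ as $j+|z|\to\infty$, so the ratio is bounded. Plancherel's theorem in the variable $\log r$ gives
$$
\|\Delta v\|_{L^2(\mathbb R^n)}\le C\Big\|-\Delta v+\frac mr\partial_rv\Big\|_{L^2(\mathbb R^n)}
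$$
for $v\in C_c^\infty(\mathbb R^n\setminus\{0\})$, radial in Case II. Since $n\ge5$, this extends by density to $H^2(\mathbb R^n)$. Apply it to $h$ times a radial cutoff around the origin. Away from the origin the drift is bounded, and we obtain
$$
\|h\|\le C\big(\|L_Bh\|_2+\|h\|_{H^1}\big). \tag{15}
$$

Suppose the lemma fails for some $k$. Then there are $h_i$ and $B_i$ with $\|h_i\|=1$, $L_{B_i}h_i\to0$ and $a_k\partial_rh_i\to0$ in $L^2$. Along a subsequence, $h_i\to h$ weakly in $H^2$ and strongly in $H^1$, and $B_i\to B$ weakly-$*$. By (15), $h\ne0$. Moreover $L_Bh=0$ and $a_k\partial_rh=0$.

Each spherical harmonic coefficient $y(r)$ of $h$ therefore solves
$$
-y''+\Big(V+B-\frac{n-1}r\Big)y'+\Big(1+\frac{j(j+n-2)}{r^2}\Big)y=0
$$
on $(0,1)$, and $y'=0$ on an interval. The equation forces $y=0$ on that interval. Uniqueness for linear ODEs gives $y\equiv0$. Thus $h=0$, a contradiction. ∎

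We next compare $J$ with its linearization. Below, $o(\cdot)$ refers to the limit $\|h\|\to0$, and for functions it refers to the $L^2$ norm. The expressions $R(u^*+h)$ and $D_{u^*+h}$ do not involve $u$. All constants and error terms in the next lemma are independent of $u$ and of the frequencies.

**Lemma 5.2.** *There is $C_*\ge1$ such that, for $Q=u^*+h\in E$,*
$$
\|L_Bh\|_2^2\le C_*J(Q)+o(\|h\|^2),\qquad J(Q)\le C_*J'(Q)h+o(\|h\|^2). \tag{16}
$$
*If $\|h\|$ is small and $J(Q)\le1$, then also*
$$
|J'(Q)\varphi|\le C_*\|\varphi\|_X\qquad\text{for all }\varphi\in X. \tag{17}
$$

*Proof.* We have $|\zeta(y)-y|+|\zeta'(y)y-y|\le C|y|^{n/(n-2)}$. By Sobolev's inequality, the barriers contribute $B\partial_rh+o(\|h\|)$ to both $R(Q)$ and $D_Qh$.

*Step 1: Case I.* Put $W=U+h=Q-u\in C^2(\bar\Omega)$ and $\Psi(x,p)=G_p(x,p)\cdot(p-\nabla U)$. Then
$$
R(Q)=L_Bh+G(x,\nabla W)+o(\|h\|),\qquad D_Qh=L_Bh+\Psi(x,\nabla W)+o(\|h\|).
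$$
Both middle terms vanish outside $S=\{r\le r_0,\ |\nabla W|\le r^{-s_2}\}$. On $S$ we have $|\nabla h|\ge|U'|/2\ge1$. Splitting at $r=\delta$, and using the inequalities of Hardy and Sobolev, we find
$$
I:=\int_S\lambda\,r^{-2s-2}\le C\lambda(\delta)\|h\|^2+C_\delta\|h\|^{2^*}.
$$
Since $\delta$ is arbitrary, $I=o(\|h\|^2)$.

Every positive power of $r$ is $O(\lambda)$. On $S$ we have $|G|\le Cr^{-1-s_2}$, so $\|G\|_2^2\le CI$. For $r\le r_0$ and $|p|\le r^{-s_2}$, the bounds (13) give
$$
|\Psi|\le Cr^{-1-s},\qquad |p||\Psi_x|\le C\lambda r^{-2-2s},\qquad |p||\Psi_p|\le C\lambda r^{-1-s}.
$$
In particular $\|\Psi\|_2\le C\|h\|$.

This bound is not small, but $\Psi$ is almost orthogonal to $L_Bh$. To see this, integrate $\operatorname{div}(\Psi(x,\nabla W)\nabla W)$ over $\Omega$. The flux through the sphere $r=\delta$ is $O(\delta^{n-2-s})$ and tends to zero. Since $|D^2W|\le|D^2h|+Cr^{-1-s}$,
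$$
\Big|\int\Psi\,\Delta W\Big|\le\int_S|\nabla W|\big(|\Psi_x|+|\Psi_p||D^2W|\big)\le CI+C\|h\|I^{1/2}.
$$
The linear equation for $U$ gives $L_Bh+\Delta W=W+V\partial_rW+B\partial_rh$. On $S$ this is bounded by $C\lambda(r^{-1-s}+|h|/r)$. Its pairing with $\Psi$ is therefore also at most $CI+C\|h\|I^{1/2}$.

Hence $\langle L_Bh,\Psi\rangle=o(\|h\|^2)$. Since $\|L_Bh\|_2\le C\|h\|$, both $2J(Q)$ and $J'(Q)h$ equal $\|L_Bh\|_2^2+o(\|h\|^2)$. This proves (16). Estimate (17) follows from $|H_p|\le C/r$ and Hardy's inequality.

*Step 2: Case II.* Put $P=\partial_rh$, $Y=L_Bh$ and $\Gamma^2=\|Y\|_2^2+\|P^2\|_2^2$. Then
$$
R(Q)=Y+P^2+o(\|h\|),\qquad D_Qh=Y+2P^2+o(\|h\|). \tag{18}
$$
The $H^2$ norm of $h$ does not control $\|P^2\|_2$, so this term cannot be treated as an error. We claim instead that, for some $c_0>0$,
$$
\langle Y+P^2,\,Y+2P^2\rangle\ge c_0\Gamma^2-o(\|h\|^2). \tag{19}
$$
Let $y=rP$, $Z=r^2Y$, $\nu=n-4$ and $\Phi(y)=2dy^2+\frac53y^3$. Expanding both sides verifies the identity
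$$
(Z+y^2)(Z+2y^2)=(Z-2dy-y^2)^2+y^2\Big[y^2+\big(d+\tfrac53\nu\big)y+2\nu d\Big]+\Theta,
$$
where $\Theta=(Z-dy)\Phi'(y)-\nu\Phi(y)$. Since $d=\nu+2$, the bracket has discriminant $4-\frac{16}3\nu-\frac89\nu^2$, which is negative for $\nu\ge1$. The first two terms on the right thus form a positive definite quadratic form in $(Z,y,y^2)$. They dominate a positive multiple of $r^4(Y^2+P^4)$.

The term $\Theta$ is almost an exact derivative. Since $V=2d/r+O(1)$, we have $Z=-ry'+dy+r^2F$, where $|F|\le C(|h|+|P|)$. Therefore
$$
r^{n-1}\,r^{-4}\Theta=-\big(r^\nu\Phi(y)\big)'+r^{n-1}\,r^{-2}F\,\Phi'(y).
$$
Note that $r^{-4}|\Phi(y)|\le C(P^2/r^2+P^4)$ and $r^{-2}|\Phi'(y)|\le C(|P|/r+P^2)$.

Given $\delta>0$, take a logarithmic cutoff $\chi(r)\in[0,1]$ that equals 1 near 0, vanishes for $r\ge\delta$, and satisfies $|r\chi'|\le\delta$. Integrate by parts. There is no boundary term at the origin, because $y$ is bounded. We get
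$$
\Big|\int_\Omega\chi\, r^{-4}\Theta\Big|\le C\delta\,(\|h\|^2+\Gamma^2).
$$
Where $\chi<1$, the one-dimensional Sobolev inequality gives $|P|\le C_\delta\|h\|$. There we use $(Y+P^2)(Y+2P^2)\ge\frac12Y^2-3P^4$. Adding the parts weighted by $\chi$ and $1-\chi$ gives
$$
\langle Y+P^2,Y+2P^2\rangle\ge2c_0\Gamma^2-C\delta(\|h\|^2+\Gamma^2)-C_\delta\|h\|^4,
$$
with $c_0$ and $C$ independent of $\delta$. This proves (19).

By (18) and (19),
$$
J'(Q)h\ge\tfrac12c_0\Gamma^2-o(\|h\|^2),\qquad \|R(Q)\|_2+\|D_Qh\|_2\le C\Gamma+o(\|h\|).
$$
These give the second inequality in (16). Together with $J'(Q)h\le\|R(Q)\|_2\|D_Qh\|_2$, they also give $\Gamma^2\le CJ(Q)+o(\|h\|^2)$, which contains the first. The last estimate bounds $\|\nabla(U+h)\|_4$ when $J(Q)\le1$, and (17) follows from Hölder's inequality. ∎

## 6 Convergence of the Limit Network to the Wrong Function as $t\to\infty$

We now show that the $k$-th barrier supplies the term $\|a_k\partial_rh\|_2$ of Lemma 5.1.

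**Definition.** A set $\mathcal S\subset H^2_{(0)}$ is *non-resonant* if it is bounded, is bounded away from zero, and has the following property. Whenever $h_i\in\mathcal S$ and $\varpi_i\to\infty$, the functions $\cos(\varpi_ir)\Delta h_i$ tend weakly to zero in $L^2_{\rm loc}(\Omega\setminus\{0\})$.

By the Riemann–Lebesgue lemma, every compact set that does not contain zero is non-resonant. Put $\kappa_k=(4C_k)^{-2}$.

**Lemma 6.1.** *Let $\mathcal S$ be non-resonant and let $k\ge1$. There is a threshold such that, if $\omega_k$ exceeds it, then for any values of the other frequencies,*
$$
\|L_Bh\|_2^2\ge\kappa_k\|h\|^2\qquad\text{for all }h\in\mathcal S. \tag{20}
$$

*Proof.* Otherwise (20) fails for some $h_i\in\mathcal S$ and $B_i$, where the $k$-th frequency $\varpi_i$ of $B_i$ tends to infinity. We may assume that $\|h_i\|\to\varrho>0$ and that $h_i\to h$ in $H^1$.

Pair $L_{B_i}h_i$ with $a_k\cos(\varpi_ir)\partial_rh$. The contribution of $\Delta h_i$ tends to zero by non-resonance. So does that of $h_i+V\partial_rh_i$, which converges strongly on the support of $a_k$. On that support $B_i=a_k\cos(\varpi_ir)$, so the pairing tends to $\frac12\|a_k\partial_rh\|_2^2$.

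The Cauchy–Schwarz inequality now gives $\|a_k\partial_rh\|_2\le2\sqrt{\kappa_k}\,\varrho$. By Lemma 5.1,
$$
\varrho\le3C_k\sqrt{\kappa_k}\,\varrho=\tfrac34\varrho,
$$
a contradiction. ∎

The constant $\kappa_k$ does not depend on $\mathcal S$. We can therefore fix the heights of the barriers before choosing their frequencies. Take $1\ge\rho_1\ge\rho_2\ge\dots\to0$ so small that, for $\|h\|\le\rho_k$, estimate (17) applies and the error terms in (16) are at most $\kappa_k\|h\|^2/(4C_*)$. If $Q=u^*+h\in E$ satisfies (20) and $\|h\|\le\rho_k$, then (16) gives
$$
J(Q)\ge\frac{\kappa_k}{2C_*}\|h\|^2,\qquad J(Q)\le2C_*J'(Q)h. \tag{21}
$$
The height of the $k$-th barrier is $\epsilon_k=\kappa_k\rho_k^2/(2C_*)$. Note that $\epsilon_k\le\rho_k$.

**Lemma 6.2.** *Let the network satisfy Assumption 1, and in Case II let it be isotropic. There are a smooth radial $u\in E$, times $0=T_0<T_1<\dots\to\infty$, and thresholds $\bar\omega_k$ with the following property. If $\omega_k\ge\bar\omega_k$ for all $k$, then for every $k\ge1$ the solution of (6) satisfies*
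$$
\|Q(T_{k-1})-u^*\|<\rho_k/2,\qquad J(Q(T_{k-1}))<\epsilon_k/4, \tag{22}
$$
*and $\|Q(t)-u^*\|<\rho_k$ for all $t\ge T_{k-1}$. In particular (3) holds with $v=u^*$.*

*Proof. Step 1: choice of $u$.* In both cases $\|R(u^*+h)\|_2\le C(\|h\|_X+\|h\|_X^2)$, uniformly in $u$ and in the frequencies. Choose $u$ so close to $-U$ in $X$ that
$$
\|u^*\|<\rho_1/2,\qquad J(0)<\epsilon_1/4
$$
for all frequencies. This is (22) for $k=1$.

In Case II, the functional $J$ is invariant under rotations. So is the kernel of $MM^*$, which is
$$
\eta(x)\eta(x')\,\mathbb E\big[\sigma(w\cdot x+b)\sigma(w\cdot x'+b)+c^2(1+x\cdot x')\sigma'(w\cdot x+b)\sigma'(w\cdot x'+b)\big].
$$
By uniqueness for (6), $Q(t)$ is radial.

*Step 2: choice of the times.* Put
$$
\mathcal E(t)=\inf_{\hat\xi\in\mathcal H}\Big\{\frac{C_*}t\|\hat\xi\|^2_{\mathcal H}+2C_*^2\|u^*-M\hat\xi\|_X\Big\}.
$$
This function does not depend on the frequencies. By Lemma 3.1, it tends to zero as $t\to\infty$. Choose $T_k\uparrow\infty$ with $\mathcal E(T_k)<\epsilon_{k+1}/4$.

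*Step 3: choice of the thresholds.* Let
$$
\mathcal S_k=\{M\xi-u^*:\ \|\xi\|_{\mathcal H}^2\le T_k\},
$$
keeping only the radial elements in Case II. This set is compact in $H^2$. It does not contain zero, because $u^*$ is unbounded. Let $\bar\omega_k$ be a threshold from Lemma 6.1 for $\mathcal S_k$. By (7), and whatever the frequencies, $h(t)=Q(t)-u^*$ belongs to $\mathcal S_k$ for $t\le T_k$.

*Step 4: induction.* Assume (22) for $k$, and assume that $\|h\|\le\rho_1$ and $J(Q)\le2C_*J'(Q)h$ on $[0,T_{k-1})$. If $\|h(t)\|$ reached $\rho_k$ during $[T_{k-1},T_k]$, then (21) would give $J(Q(t))\ge\epsilon_k$. This contradicts the monotonicity of $J$. So $\|h\|<\rho_k$ on that interval, and (21) holds there.

By (17), on all of $[0,T_k]$ we now have
$$
J'(Q)(Q-M\hat\xi)\ge\frac{J(Q)}{2C_*}-C_*\|u^*-M\hat\xi\|_X .
$$
Inserting this in (8) gives $J(Q(T_k))\le\mathcal E(T_k)<\epsilon_{k+1}/4$. Since $\kappa_{k+1}\le\kappa_k$, the first inequality in (21) then gives $\|h(T_k)\|<\rho_{k+1}/2$. This is (22) for $k+1$, and the induction is complete. ∎

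Case II gives the result for the quadratic Hamiltonian.

**Theorem 6.3.** *Let an isotropic network on the unit ball satisfy Assumption 1, and consider*
$$
-\Delta u+u+\mathbf b(x)\cdot\nabla u+|\nabla u|^2+e(x,\nabla u)=g,\qquad u|_{\partial\Omega}=0 .
$$
*In each of the following classes there are data for which the equation has a unique regular solution $u$, while (3) holds with a function $v=u+(n-2)\log|x|+O(1)$:*

*(a) $\mathbf b$, $g$ and $e$ are $C^\infty$, and $|e|+|e_p|+|e_{pp}|$ is below any prescribed positive number;*

*(b) $e=0$, and $\mathbf b$ and $g$ are continuous on $\bar\Omega$.*

*Proof.* (a) Apply Lemma 6.2 in Case II with $\delta_0$ small. Expand $|p-\nabla u|^2$ in (14), put $\mathbf b=-2\nabla u$, and move $|\nabla u|^2$ into $g$. The remaining term is $e=B\,\zeta(\hat x\cdot p-\partial_ru^*)$.

(b) The proofs of Lemmas 5.2 and 6.2 use only that $\zeta(y)=y$ for $|y|\le1$ and that $\zeta'$ and $\zeta''$ are bounded. So they apply to $\zeta(y)\equiv y$. The barrier term becomes $B\,\hat x\cdot p-B\,\partial_ru^*$. Its coefficients are continuous, because $a_k|U'|\le1/k$, and we absorb them into $\mathbf b$ and $g$.

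The regular solution is now no longer the function in (14), but it exists by the theorem of Amann and Crandall [1]. That theorem provides a $W^{2,\ell}$ solution, for any $\ell>n$, between ordered sub- and supersolutions, when the nonlinearity is continuous, $C^1$ in $(u,\nabla u)$, and at most quadratic in $\nabla u$. Here the constants $\mp\|g\|_\infty$ form such a pair. The regular solution is bounded, whereas the limit $u^*$ equals $(n-2)\log r+O(1)$. ∎

## 7 Failure of the Finite Network Uniformly in Training Time

Lemma 3.2 says nothing about a fixed width as $t\to\infty$, when the weights may move arbitrarily far. We therefore need a barrier that holds for all parameter values. It comes from the classical fact that a sum of ridge functions is annihilated by a product of directional derivatives (see, e.g., [3]).

**Lemma 7.1.** *Fix $N$ and $\rho>0$. Let $\mathcal S$ be the set of all $h=Q-u^*$ with $\|h\|=\rho$, where $Q$ is a network (2) with at most $N$ hidden units and arbitrary parameters. Then $\mathcal S$ is non-resonant.*

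*Proof.* Let $h_i=\eta F_i-u^*\in\mathcal S$ and $\varpi_i\to\infty$. Fix an open annulus $A$ whose closure lies in $\Omega\setminus\{0\}$. Then $F_i$ is bounded in $H^2(A)$, and $\Delta h_i-\eta\Delta F_i$ is precompact in $L^2(A)$. It suffices to show that every weak limit point $F_\infty$ of $e^{\mathrm i\varpi_ir}\Delta F_i$ in $L^2(A)$ vanishes.

For $j=1,\dots,N$, choose a unit vector $v_{ij}$ orthogonal to the $j$-th weight vector of $F_i$. The operator
$$
\mathcal P_i=\prod_{j=1}^N(v_{ij}\cdot\nabla)
$$
annihilates $\Delta F_i$ in the sense of distributions. Pass to a subsequence with $v_{ij}\to v_j$. For $\varphi\in C_c^\infty(A)$,
$$
0=(\mathrm i\varpi_i)^{-N}\int\Delta F_i\;\mathcal P_i\big(\varphi e^{\mathrm i\varpi_ir}\big)\ \longrightarrow\ \int F_\infty\,\varphi\prod_{j=1}^N(v_j\cdot\hat x).
$$
The product is nonzero outside finitely many hyperplanes. Hence $F_\infty=0$ almost everywhere. ∎

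We can now prove the main result.

**Theorem 7.2.** *Let $n\ge5$, let $\Omega$ be the unit ball, and let $n/(n-2)<q\le2$. For every network satisfying Assumption 1, there are $f=f(x,p)\in C^\infty(\bar\Omega\times\mathbb R^n)$ and $g\in C^\infty(\bar\Omega)$ with the following properties.*

1. *Assumption 2 holds with growth $q$.*
2. *Equation (1) has a unique regular solution $u$, and $u\in C^\infty(\bar\Omega)$. The operator $D_Q:H^2_{(0)}\to L^2$ is an isomorphism for every $Q\in C^1(\bar\Omega)$, and in particular for every network.*
3. *Training converges, in the sense of (3) and (4), to $u^*=u+|x|^{1-s}-1$ for some $s\in(1,(n-2)/2)$.*

*The ratio $\|u^*\|_2/\|u\|_2$ can be made arbitrarily small, so the limiting relative error can be arbitrarily close to one.*

*Proof.* Use Case I, with $u$, $T_k$ and $\bar\omega_k$ from Lemma 6.2. The first two properties follow from Section 5 and Lemma 4.1. The last assertion follows from Step 1 of the proof of Lemma 6.2, where $u$ may be taken arbitrarily close to $-U$.

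Neither $T_k$ nor $\Lambda$ depends on the frequencies. By Lemma 3.2, we can therefore choose integers $N_1<N_2<\dots$, before choosing any frequency, such that
$$
\mathbb P\Big[\sup_{N\ge N_k}\Delta_N(T_k)\ge\epsilon_k/2\Big]\le2^{-k}.
$$
Now choose $\omega_k\ge\bar\omega_k$ so large that (20) also holds on the set of Lemma 7.1 with $N=N_{k+1}$ and $\rho=\rho_k$. This fixes the equation, and Lemma 6.2 gives (3). By (21), every network $Q$ with at most $N_{k+1}$ hidden units satisfies
$$
\|Q-u^*\|=\rho_k\quad\Longrightarrow\quad J(Q)\ge\epsilon_k. \tag{23}
$$

By the Borel–Cantelli lemma, almost surely $\Delta_N(T_k)<\epsilon_k/2$ for all large $k$ and all $N_k\le N<N_{k+1}$. For these $N$, (22) gives
$$
\|Q^N(T_{k-1})-u^*\|<\rho_k,\qquad J(Q^N(T_{k-1}))<\epsilon_k .
$$
The path $Q^N(t)$ is continuous in $H^2$, and $J(Q^N(t))$ is nonincreasing. By (23), the path never reaches the sphere $\|Q-u^*\|=\rho_k$ after time $T_{k-1}$.

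Thus for all $t\ge T_{k-1}$, both $Q^N(t)$ and $Q(t)$ lie within $\rho_k$ of $u^*$, and both objective functions are below $\epsilon_k$. Earlier times are covered by $\Delta_N(T_k)$. The supremum in (4) is therefore at most $2\rho_k+\epsilon_k$, which tends to zero as $N\to\infty$. ∎
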